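\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{runningexample}{\par\medskip\noindent\textbf{Running Example.}\ \itshape}{\par\medskip}

\title{Manipulation of the Boundary\\ in Boundary Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the average effect along the boundary can be estimated in a boundary discontinuity design when whoever drew the boundary could see the potential outcomes of the sampled units. Suppose that units are i.i.d., outcomes are bounded, the $d$-dimensional running variable has a density bounded above and below, and the regression functions are $\beta$-H\"older. If the boundary may be any graph in a H\"older ball of order $s\geq1$, and $2\beta>(d-1)(1-1/s)$, the minimax rate is
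\[
\max\big\{n^{-\beta/(2\beta+1+(d-1)/s)},\ n^{-(\beta+s-1)/(2\beta+d)}\big\},
\]
up to a logarithm in one critical case that requires $d\geq4$. For Lipschitz boundaries, averaging therefore gives no better rate than estimating the effect at one point. Diagnostic tests do not remove the problem. If $s>d-1$, noisy outcomes on which treatment has no effect can be made asymptotically indistinguishable from an exogenous design with a constant effect of the minimax order. Finally, for every finite set of admissible boundaries and every compact, convex, symmetric regression class, linear estimators are minimax within a factor of two when the errors range over all laws dominated by a given Gaussian in convex order.
\end{abstract}

\section{Introduction}

This paper determines what can be learned from a boundary discontinuity design (BDD) when the boundary itself may have been manipulated. In a BDD, a unit is treated when its running variable $Z_i\in\mathbb R^d$ falls on one side of a boundary $\mathcal B$. Applied work mostly reports one average effect along $\mathcal B$: this is the case in 76 of the 82 studies reviewed by \citet{cty:survey}. Averaging has a large statistical benefit. With $\beta$-smooth regression functions, the effect at one point is estimable at rate $n^{-\beta/(2\beta+d)}$, whereas under regularity conditions its average along a fixed boundary is estimable at the one-dimensional rate $n^{-\beta/(2\beta+1)}$ \citep{chen/gao}.

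Since \citet{lee:2008} and \citet{mccrary:2008}, the standard worry about such designs has been that units move across the cutoff. \citet{bcr:2026} show how to test for this when the boundary has a general shape. They prove that, if the density is continuous across a fixed regular boundary, the sides on which the nearest units fall are asymptotically fair coin flips.

General shapes also open a second channel of manipulation: the boundary can be moved across the units. Electoral districts, attendance zones, and areas eligible for subsidies are drawn by authorities who often have records on the same people whom the researcher later studies. A scalar cutoff gives such an authority one degree of freedom. A curve gives it infinitely many, and each can be used to put favorable units on the chosen side. We ask how much damage this can do, whether it can be detected, and how the effect should be estimated in its presence. We let the boundary be an arbitrary function of all the potential outcomes in the sample, and restrict only the set of shapes from which it is chosen. We call this set the \emph{menu}.

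Our main result is the minimax rate for the boundary average effect. We assume i.i.d.\ units, bounded outcomes, a density bounded above and below, and $\beta$-H\"older regression functions. If the menu is a ball of $s$-H\"older graphs, with $s\geq1$ and $2\beta>(d-1)(1-1/s)$, the rate is
\begin{equation}\label{eq:rate}
r_n(s)~=~\max\Big\{n^{-\frac{\beta}{2\beta+1+(d-1)/s}},\ n^{-\frac{\beta+s-1}{2\beta+d}}\Big\}.
\end{equation}
The upper and lower bounds match up to constants, except when $s>1$ and $s(2\beta+1)=(\beta-1)(d-1)$, where they differ by a factor $\log n$. The two terms have different causes. The first arises because the authority decides which potential outcomes are revealed. The second arises because it decides where the effect is measured. The first term always determines the rate when $d\leq3$. As $s$ decreases from infinity to one, it moves from the one-dimensional rate to the $d$-dimensional rate. Thus the familiar gain from averaging depends on the exogeneity of the boundary, and a Lipschitz menu eliminates it. The upper bound also covers boundaries that are not graphs. It yields a single confidence interval that is valid however the boundary was drawn and that adapts to any countable list of regular menus.

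Our second result shows that testing cannot replace this adjustment. Let $s>d-1$, which in the plane means any smoothness above Lipschitz. Take a population with noisy outcomes, smoothness strictly inside the assumed bound, and no effect of treatment on anyone. An authority that sees only the untreated outcomes can draw a nearly flat boundary so that the data are indistinguishable, in total variation, from an exogenous design with a constant effect of order $r_n(s)$. Every density test, balance test, and placebo test then behaves as it would in that exogenous design.

Our third result dispenses with geometry. For every finite menu and every compact, convex, symmetric class of regression functions, one convex program gives the finite-sample minimax risk within a factor of two. Its solution is an estimator that is linear in the outcomes for each boundary. Here the errors range over all laws that a given Gaussian vector dominates in convex order, a class that allows spatial dependence.

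These are worst-case results. The lower bounds concern an authority that knows the outcomes of the units under study, so they are most relevant for censuses and administrative files. The paper is theoretical and contains no simulations or applications.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:procedure} gives the model and the estimator. Section \ref{sec:results} states the assumptions and results, and Section \ref{sec:conclusion} lists open questions. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Related Literature}\label{sec:lit}

Tests for sorting by units include \citet{mccrary:2008} and \citet{bugni/canay:2021} for a scalar running variable, and \citet{crippa:2025}, \citet{samiahulin:2026}, and \citet{bcr:2026} for a vector. \citet{gerard:2020} bound the effect when sorting is present. Estimation along a boundary is developed by \citet{cty:location,cty:distance}, and minimax rates for integrals over submanifolds by \citet{chen/gao}. In all of these papers the boundary is fixed before the sample is drawn. We know of no earlier minimax analysis of a BDD whose boundary depends on the potential outcomes.

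Our upper bounds follow the principle of \citet{berk:2013} that simultaneous inference protects against arbitrary selection. When the selection rule is known, one can instead condition on it, as in \citet{andrews:2021,andrews:2024}. We show that, when it is unknown, the simultaneous approach attains the best possible rate among all procedures, including those that search the data for traces of selection. Our estimator uses Dudley's chaining, with a different bandwidth at each link. It also omits the units closest to the boundary, like the donut estimator of \citet{barreca:2011}.

The lower bounds adapt two classical devices: hiding the observations on which two coupled samples disagree, as in the theory of nonrandomly missing data \citep{manski:1990}, and Assouad's hypercube \citep{tsybakov:2009}. The undetectability theorem reduces to the problem of detecting an edge of unknown position; see \citet{korostelev:1993} for that model. Its second-moment calculation follows the use of unpredictable paths by \citet{bpp:1998} and \citet{achz:2008}, with a local nondeterminism bound in the manner of \citet{pitt:1978}. The step specific to our problem is that the authority can draw its boundary from the posterior law of an edge that does not exist.

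The factor-two theorem is an analog, under adversarial selection, of the theorem of \citet{donoho:1994} on linear estimators, which \citet{armstrong:2018} apply to discontinuity designs. \citet{juditsky:2020} study related estimators without selective observation. Our proof uses an idea of \citet[Proposition 3.3]{hst:2026}: a Gaussian vector conditioned on a softmax choice remains more log-concave than the Gaussian. We combine it with an inequality of \citet{harge:2004}.

\section{Our Estimator}\label{sec:procedure}

\subsection{Setup}

Let $d\geq2$ and $U=[0,1]^{d-1}$. Unit $i$ is described by $W_i=(Z_i,X_i,Y_i(0),Y_i(1))$, where $Z_i\in[0,1]^d$ is the running variable, $X_i$ is a vector of covariates, and $Y_i(0),Y_i(1)$ are the potential outcomes. The units are i.i.d.\ with law $P$, which we call the population. Write $\mu_t(z)=E[Y_i(t)\mid Z_i=z]$.

A \emph{design} is a pair $A=(T,\varphi)$. Here $T:[0,1]^d\to\{0,1\}$ is a Borel assignment rule, $\mathcal B$ is the boundary of $\{T=1\}$ relative to the cube, and $\varphi:U\to\mathcal B$ is a continuous map that specifies how boundary points are weighted. The parameter of interest is
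\begin{equation}\label{eq:target}
\tau_P(A)~=~\int_U(\mu_1-\mu_0)(\varphi(u))\,du .
\end{equation}
If $d=2$ and $\varphi$ has constant speed, this is the average effect with respect to arc length.

A \emph{menu} $\mathcal A$ is a set of designs. A \emph{drawing rule} $\rho$ is any conditional distribution of $A\in\mathcal A$ given $(W_1,\dots,W_n)$. The researcher does not know $\rho$ and observes
\[
\mathcal O~=~\big(A,\ \{(Z_i,X_i,Y_i(T(Z_i)))\}_{i=1}^n\big).
\]
We call the design \emph{exogenous} if $A$ is independent of the sample given the population. For a class $\mathcal P$ of populations, the minimax risk is\footnote{We suppress measurability conventions on the space of designs. The upper bound controls the error at all designs by a maximum of finitely many random variables, and the lower bounds use only finite-dimensional families of designs.}
\[
R_n(\mathcal A)~=~\inf_{\hat\tau}\ \sup_{P\in\mathcal P}\ \sup_{\rho}\ E\,|\hat\tau(\mathcal O)-\tau_P(A)| .
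\]

For $\gamma>0$, let $m$ be the largest integer strictly below $\gamma$. The norm $\|f\|_{C^\gamma}$ is the largest supremum norm of a derivative of order at most $m$, plus the largest $(\gamma-m)$-H\"older constant of a derivative of order $m$. In particular, $C^1$ means Lipschitz. Our leading menu is
\[
\mathcal G_s(M)~=~\big\{g:U\to[1/4,3/4]\ :\ \|g-1/2\|_{C^s}\leq M\big\},\qquad s\geq1,\ M>0,
\]
where $g$ stands for the design $T_g(u,z_d)=\mathbf 1\{z_d\geq g(u)\}$, $\varphi_g(u)=(u,g(u))$.

\begin{runningexample}
A school district introduces a program north of a line that it draws across the city. It holds records on every pupil and would like the program to look successful. A rule limiting the slope of the line corresponds to $\mathcal G_1(M)$ with $d=2$. A rule that also limits its curvature corresponds to $\mathcal G_2(M)$. No family moves, so there is no sorting by units.
\end{runningexample}

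\subsection{Estimation procedure}\label{sec:estimator}

The estimator depends on the menu and on the constants $(\beta,L,s,K)$ introduced in Section \ref{sec:assumptions}. Put $\kappa=(d-1)/s$ and $h_*=n^{-1/(2\beta+d)}$. For $j\geq0$, define
\begin{equation}\label{eq:scales}
\eta_j=2^{-j}n^{-1/(2\beta+1+\kappa)},\qquad h_j=\text{the smallest integer power of 2 with } nh_j^{2\beta+1}\geq\eta_j^{-\kappa}.
\end{equation}
The resolutions $\eta_j$ decrease, the bandwidths $h_j$ are nondecreasing, and $\eta_0\leq h_0<2\eta_0$.

\subsubsection*{Step 1: Rounding}

We say that $A'=(T',\varphi')$ is an \emph{$\eta$-approximation} of $A=(T,\varphi)$ if
\begin{equation}\label{eq:approx}
\sup_{u\in U}\|\varphi(u)-\varphi'(u)\|\leq\eta\qquad\text{and}\qquad T(z)=T'(z)\ \text{ whenever }\dist(z,\mathcal B')>\eta .
\end{equation}
An \emph{$\eta$-net} is a subset of $\mathcal A$ that contains an $\eta$-approximation of each member of $\mathcal A$. Let $N(\eta)$ be the smallest size of such a net. Minimal nets are fixed before the data are seen. We replace the observed design by a sequence $A_j=(T_j,\varphi_j)$, $j=0,\dots,J$, as follows.
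\begin{itemize}
\item If $s=1$, set $J=0$ and $A_0=A$.
\item If $s>1$ and $\beta\leq1$, set $J=0$ and let $A_0$ be an $\eta_0$-approximation of $A$ from the $\eta_0$-net.
\item If $s>1$ and $\beta>1$, let $J$ be the first $j\geq1$ with $\eta_j\leq h_*^s$. For $j<J$, let $A_j$ be an $\eta_j$-approximation of $A$ from the $\eta_j$-net. Set $A_J=A$.
\end{itemize}

\subsubsection*{Step 2: Local fits}

For a dyadic $h\leq1$, partition $[0,1]^d$ into \emph{cubes} of side $h$ and $U$ into \emph{cells} of side $h$. Let $K_1=2K(1+\sqrt d)$. For each $j\leq J$ and $t\in\{0,1\}$, choose a map $u\mapsto Q_{t,j}(u)$ into the cubes of side $h_j$. The map is constant on cells of side $h_j$, depends only on $A_0$, and satisfies
\begin{equation}\label{eq:cubes}
T_0(z)=t,\qquad \dist(z,\mathcal B_0)\geq2h_j,\qquad \|z-\varphi_0(u)\|\leq K_1h_j\qquad\text{for all }z\in Q_{t,j}(u).
\end{equation}
Lemma \ref{lem:cubes} shows that such maps exist when $K_1h_J\leq1$.

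Let $\hat\mu_{t,Q}$ be the least squares fit of $Y_i(t)$ on a polynomial in $Z_i$ among the units in $Q$. Its degree is the largest integer strictly below $\beta$. By \eqref{eq:approx}, \eqref{eq:cubes}, and $h_j\geq\eta_0$, all units in $Q_{t,j}(u)$ have $T(Z_i)=t$. The fits that we need are therefore computed from observed outcomes.

\subsubsection*{Step 3: Aggregation}

For a map $\phi:U\to[0,1]^d$, let
\[
F_j(\phi)~=~\int_U\big(\hat\mu_{1,Q_{1,j}(u)}-\hat\mu_{0,Q_{0,j}(u)}\big)(\phi(u))\,du .
\]
The estimator is
\begin{equation}\label{eq:estimator}
\hat\tau_n(A)~=~F_0(\varphi_0)+\sum_{j=1}^J\big\{F_j(\varphi_j)-F_j(\varphi_{j-1})\big\}.
\end{equation}
We set $\hat\tau_n(A)=0$ if $K_1h_J>1$, or if the event $\mathcal E_n$ of Lemma \ref{lem:fits} fails for $\gamma=2\beta+1+\kappa$. That event says that the local regressions are well conditioned.

The first term in \eqref{eq:estimator} estimates the effect along a coarse version of the boundary, over which the authority has limited choice. Each later term corrects for one more level of detail. Finer details offer the authority more choices, so the corresponding corrections use more data.

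\section{Assumptions and main results}\label{sec:results}

\subsection{Assumptions}\label{sec:assumptions}

We write $\mathcal L$ for Lebesgue measure and $B(z,r)$ for the open ball with center $z$ and radius $r$.

\begin{assumption}\label{ass:pop}
For given $\beta>0$ and $L\geq1$, the class $\mathcal P$ consists of all populations such that $Y(0),Y(1)\in[0,1]$, the density of $Z$ lies between $1/L$ and $L$ on $[0,1]^d$, and $\|\mu_t\|_{C^\beta}\leq L$ for $t=0,1$.
\end{assumption}

\begin{assumption}\label{ass:menu}
There are $s\geq1$ and $K\geq1$ such that the following hold.
\begin{enumerate}[{\rm(a)}]
\item For each design in $\mathcal A$, the map $\varphi$ is $K$-Lipschitz, and $\mathcal L\{u:\|\varphi(u)-z\|\leq r\}\leq Kr^{d-1}$ for all $z$ and all $r>0$.
\item For each design in $\mathcal A$ and all $u\in U$, $t\in\{0,1\}$, and $r\in(0,1]$, the set $\{T=t\}\cap B(\varphi(u),r)$ contains a ball of radius $r/K$.
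\item If $s>1$, then $\log N(\eta)\leq K\eta^{-(d-1)/s}$ for all $\eta\in(0,1]$.
\item $2\beta>(d-1)(1-1/s)$.
\end{enumerate}
\end{assumption}

Part (a) says that the weight is spread along a hypersurface. Part (b) strengthens the thickness condition of \citet[Assumption 3.1(c)]{bcr:2026} by asking each side to contain a ball. Both parts allow corners. We call a design that satisfies them \emph{$K$-regular}. Part (c) limits the freedom of the authority. It is vacuous for $s=1$, so that case covers the menu of all $K$-regular designs. Part (d) is equivalent to $2\beta+1+\kappa>d$ and ensures that the cubes in Step 2 contain many units. It holds whenever $s=1$, and for every $s$ if $\beta\geq(d-1)/2$.

The menu $\mathcal G_s(M)$ satisfies (a)--(c) with $K$ depending only on $(d,s,M)$. Parts (a) and (b) hold because its members are uniformly Lipschitz and stay in $[1/4,3/4]$. For (c), note that $\|g-g'\|_\infty\leq\eta$ implies \eqref{eq:approx}, and that a $C^s$ ball on $U$ has sup-norm entropy $O(\eta^{-(d-1)/s})$ \citep[Theorem 2.7.1]{vdvw:1996}. The same bound gives (c) for planar regions enclosed by simple closed curves with $\|\varphi\|_{C^s}\leq M$. Indeed, two curves within $\eta$ of each other in sup norm have the same winding number about any point at distance more than $\eta$ from one of them.

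\subsection{The minimax rate}

Call $(d,\beta,s)$ \emph{critical} if $s>1$ and $s(2\beta+1)=(\beta-1)(d-1)$. This requires $d\geq4$. Let $\bar r_n(s)=r_n(s)\log n$ in the critical case and $\bar r_n(s)=r_n(s)$ otherwise, with $r_n(s)$ as in \eqref{eq:rate}. We first state an upper and a lower bound and then combine them in Theorem \ref{thm:main}.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{ass:pop} and \ref{ass:menu}, there is $C=C(d,\beta,L,s,K)$ such that, for all $n\geq2$,
\[
\sup_{P\in\mathcal P}E\Big[\sup_{A\in\mathcal A}|\hat\tau_n(A)-\tau_P(A)|\Big]~\leq~C\,\bar r_n(s).
\]
\end{theorem}

The supremum over designs is inside the expectation, so the bound holds for every drawing rule.

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption \ref{ass:pop} hold, and let $s\geq1$ and $M>0$. There is $c>0$ such that $R_n(\mathcal G_s(M))\geq c\,r_n(s)$ for all $n$. Moreover, any interval that covers $\tau_P(A)$ with probability at least $0.9$, for every $P\in\mathcal P$ and every drawing rule on $\mathcal G_s(M)$, has worst-case expected length at least $c\,r_n(s)$.
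\end{theorem}

The proof constructs pairs of scenarios with different effects and exactly the same observed data. For the first term of \eqref{eq:rate}, the authority treats a small patch when its treated outcomes are compatible with both scenarios, and bends the boundary around the patch otherwise. For the second term, it shifts the boundary along local gradients of the effect that the data cannot resolve.

\begin{theorem}[Minimax rate and adaptive inference]\label{thm:main}
Let Assumption \ref{ass:pop} hold.
\begin{enumerate}[{\rm(a)}]
\item If $s\geq1$, $M>0$, and $2\beta>(d-1)(1-1/s)$, there are $c,C>0$ such that, for all $n\geq2$,
\[
c\,r_n(s)~\leq~R_n(\mathcal G_s(M))~\leq~C\,\bar r_n(s).
\]
\item For each sufficiently large $K$, the menu of all $K$-regular designs has minimax risk of exact order $n^{-\beta/(2\beta+d)}$.
\item Let $\mathcal A_1,\mathcal A_2,\dots$ be menus that satisfy Assumption \ref{ass:menu} with exponents $s_1,s_2,\dots$, and let $\alpha\in(0,1)$. There is an interval $CI_n(\mathcal O)$ that covers $\tau_P(A)$ with probability at least $1-\alpha$ for every $n\geq2$, every $P\in\mathcal P$, and every drawing rule, with no restriction on the designs it may choose. Whenever $A\in\mathcal A_m$, its length is at most $C_{m,\alpha}\,\bar r_n(s_m)$, where $C_{m,\alpha}$ does not depend on $n$.
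\end{enumerate}
\end{theorem}

Part (c) means that the researcher need not know which menu the authority had. The list can contain all $K$-regular designs for each integer $K$, together with all $\mathcal G_s(M)$ with rational $s$ satisfying Assumption \ref{ass:menu}(d) and integer $M$. The length is then governed by the smoothness of the boundary actually drawn. The bounds $(\beta,L)$ must still be specified.

\begin{runningexample}
Let $\beta=2$, the usual assumption behind local linear regression. The rate is $n^{-2/5}$ for a line fixed in advance. It is $n^{-4/11}$ if the district chooses the line subject to a curvature limit. It is $n^{-1/3}$ under a slope limit alone, which is also the rate for the effect at a single address.
\end{runningexample}

\subsection{Manipulation that no test detects}

One might hope to test whether the boundary was manipulated and to use conventional inference if the test does not reject. The next result rules this out.

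\begin{theorem}[Undetectability]\label{thm:forgery}
Let Assumption \ref{ass:pop} hold, and let $s>d-1$ and $M>0$. Let $P\in\mathcal P$ satisfy $Y(1)=Y(0)$, $\|\mu_0\|_{C^\beta}<L$, and $\Var(Y(0)\mid Z,X)\geq v$ for some $v>0$. There is $c>0$ such that, for all large $n$, there exist a drawing rule $\rho_n$ on $\mathcal G_s(M)$, a distribution $\pi_n$ on $\mathcal G_s(M)$, and populations $P_{n,g}\in\mathcal P$ with the following properties.
\begin{enumerate}[{\rm(a)}]
\item Each $P_{n,g}$ has the same law of $(Z,X)$ as $P$, and has $\mu_1-\mu_0\equiv\delta_n$, where $\delta_n\geq c\,r_n(s)$.
\item Let $\mathbb P_n^{\rm man}$ be the law of $\mathcal O$ under $(P,\rho_n)$. Let $\mathbb P_n^{\rm exo}$ be its law when $g$ is drawn from $\pi_n$ and the units are then drawn i.i.d.\ from $P_{n,g}$. Then $\|\mathbb P_n^{\rm man}-\mathbb P_n^{\rm exo}\|_{\rm TV}\to0$.
\item The boundaries drawn by $\rho_n$ satisfy $\|g-1/2\|_\infty\leq\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$.
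\end{enumerate}
\end{theorem}

Under $\mathbb P_n^{\rm exo}$, the boundary is independent of all locations and covariates. Hence the test of \citet{bcr:2026}, with any choice of tuning parameters, has the same rejection probability up to $o(1)$ as it would with an independently drawn boundary. The same holds for any balance test. Tests that use outcomes do no better, since part (b) covers all the data.

Now take any interval of length $o(r_n(s))$ with asymptotic coverage $1-\alpha$ uniformly over $\mathcal P$ and over fixed designs in $\mathcal G_s(M)$. By parts (a) and (b), it contains $\delta_n$ with $\mathbb P_n^{\rm man}$-probability at least $1-\alpha-o(1)$. It therefore contains the true effect, zero, with probability at most $\alpha+o(1)$.

\subsection{Arbitrary menus}

Actual menus, such as all contiguous unions of census blocks of a given size, need not resemble H\"older balls. To cover them, we fix the locations $z_1,\dots,z_n$, omit covariates, and replace Assumptions \ref{ass:pop} and \ref{ass:menu} by the following condition. Write $\varepsilon\preceq G$ if $E\Phi(\varepsilon)\leq E\Phi(G)$ for all convex $\Phi$. For a vector $y\in\mathbb R^{2n}$ indexed by units and treatments, let $y_A\in\mathbb R^n$ collect the coordinates revealed by the design $A$.

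\begin{assumption}\label{ass:convex}
The menu $\mathcal A$ is finite. The vector of potential outcomes is $Y=m(\mu)+\varepsilon$, where $m(\mu)=(\mu_t(z_i))_{i,t}$. The pair $\mu=(\mu_0,\mu_1)$ ranges over a nonempty convex set $\mathcal F=-\mathcal F$ of pairs of continuous functions that is compact in sup norm. The error ranges over all laws with $\varepsilon\preceq G$, where $G$ is a given centered Gaussian vector and each $G_A$ has nonsingular covariance.
\end{assumption}

If $G$ is a sufficiently large multiple of a standard Gaussian vector, the class contains every centered sub-Gaussian vector with a given constant. This is a theorem of van Handel; see \citet[Theorem 2.2]{hst:2026}. In particular, the class contains independent bounded errors and Gaussian fields whose covariance matrix has bounded operator norm.

Write $\tau_\mu(A)$ for \eqref{eq:target}. Let $R$ be the minimax expected absolute error over $\mu$, the law of $\varepsilon$, and the drawing rule. The worst-case bias of weights $w\in\mathbb R^n$ at the design $A$ is
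\[
b_A(w)~=~\max_{\mu\in\mathcal F}\big\{\tau_\mu(A)-\langle w,m(\mu)_A\rangle\big\}.
\]
Consider the convex program
\begin{equation}\label{eq:program}
V~=~\min_{(w_A)_{A\in\mathcal A}}E\Big[\max_{A\in\mathcal A}\big\{b_A(w_A)+|\langle w_A,G_A\rangle|\big\}\Big].
\end{equation}

\begin{theorem}[Linear estimators are minimax within a factor of two]\label{thm:linear}
Under Assumption \ref{ass:convex}, $V/2\leq R\leq V$. If $(w_A)$ solves \eqref{eq:program}, the estimator $\langle w_A,Y_A\rangle$ has worst-case risk at most $V$.
\end{theorem}

The constant does not depend on the menu, the dimension, or the sample size. The proof shows that the first-order conditions of a smoothed version of \eqref{eq:program} describe a nearly worst-case manipulation. That manipulation selects a design from pure noise so that the conditional mean of the revealed noise is a member of $\mathcal F$.

\subsection{Discussion}

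The polynomial losses in Theorem \ref{thm:main} are specific to flexible boundaries. Suppose that a $K$-regular menu has $\log N(\eta)=O(\log(1/\eta))$, as when the authority only picks the two thresholds of an L-shaped rule, and that $2\beta+1>d$. Use $F_0(\varphi_0)$ with $h_0\asymp(\log n/n)^{1/(2\beta+1)}$ and a net of resolution $h_0^{\max\{\beta,1\}}$. Lemma \ref{lem:fits} then bounds the risk by a multiple of $(\log n/n)^{\beta/(2\beta+1)}$. For such menus, manipulation costs at most a logarithm.

Some limit on the shape is also needed for informative inference. A smooth graph with no bound on its norm can produce any assignment of the units in the strip $1/4<z_d<3/4$. A restriction on shape, such as a compactness requirement in redistricting, thus has a statistical value, which Theorem \ref{thm:main} measures for H\"older restrictions.

\begin{remark}[Critical values]
The interval in Theorem \ref{thm:main}(c) has crude constants. Under Assumption \ref{ass:convex}, one can use simulation instead. For any weights, let $\mathcal W=E\max_A|\langle w_A,G_A\rangle|$ and $\sigma^2=\max_A\Var\langle w_A,G_A\rangle$. Then
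\[
\langle w_A,Y_A\rangle\ \pm\ \big\{b_A(w_A)+\mathcal W+\sigma\sqrt{2\log(1/\alpha)}\big\}
\]
has coverage at least $1-\alpha$ under every drawing rule. Indeed, $\exp(\lambda\max_A|\langle w_A,\varepsilon_A\rangle|)$ is convex in $\varepsilon$ for $\lambda>0$. By Gaussian concentration its mean is at most $\exp(\lambda\mathcal W+\lambda^2\sigma^2/2)$, and Chernoff's bound applies.
\end{remark}

\section{Conclusions and future research}\label{sec:conclusion}

A BDD can be manipulated even though no unit changes its running variable. We have found the minimax cost of this for H\"older menus, shown that it can escape every diagnostic when $s>d-1$, and reduced the problem for arbitrary finite menus to a convex program.

Several questions remain. We have not determined whether the logarithm in the critical case is necessary, nor the rate when Assumption \ref{ass:menu}(d) fails. The lower bound in Theorem \ref{thm:linear} uses dependent, non-Gaussian errors, and we do not claim it for errors known to be independent. The nets in Step 1 and the program \eqref{eq:program} can be exponentially large, so efficient implementation is open. Finally, an authority that observes only noisy forecasts of the outcomes is covered by our upper bounds, but it may be less harmful than the worst case.

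\appendix
\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. We use the following elementary fact several times. If $h\leq1$ and $\|D^{\mathbf a}f\|_\infty\leq C_{\mathbf a}h^{-|\mathbf a|}$ on a cube for every multi-index $\mathbf a$, then
\begin{equation}\label{eq:scaling}
\|f\|_{C^\gamma}~\leq~Ch^{-\gamma}.
\end{equation}
To see this, bound increments over distances below $h$ by the mean value theorem, and other increments by twice the supremum.

\subsection{Proof of theorems}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $s(2\beta+1+\kappa)\geq2\beta+d$, we have $h_*^s\leq\eta_0$. When $J\geq1$, this gives $h_*^s/2\leq\eta_J\leq h_*^s$. By \eqref{eq:scales},
\begin{equation}\label{eq:last}
h_*\leq h_J\leq Ch_*\qquad\text{and}\qquad J\leq C\log n .
\end{equation}
In all cases $K_1h_J\leq1$ for large $n$. Smaller $n$ are absorbed in the constant, because $|\tau_P(A)|\leq1$. By Assumption \ref{ass:menu}(d), Lemma \ref{lem:fits} applies with $\gamma=2\beta+1+\kappa$, for which $n^{-1/\gamma}=\eta_0\leq h_j$. The complement of $\mathcal E_n$ contributes at most $C/n\leq Cr_n(s)$. From now on we condition on locations in $\mathcal E_n$.

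\medskip\noindent\underline{Part 1.} This part decomposes the error. Let $\tau[\phi]=\int_U(\mu_1-\mu_0)(\phi(u))du$ and $D_j(\phi)=F_j(\phi)-\tau[\phi]$. Then
\begin{equation}\label{eq:telescope}
\hat\tau_n(A)-\tau_P(A)~=~D_0(\varphi_0)+\sum_{j=1}^J\{D_j(\varphi_j)-D_j(\varphi_{j-1})\}+\{\tau[\varphi_J]-\tau[\varphi]\}.
\end{equation}
The last term is zero unless $s>1$ and $\beta\leq1$, in which case its absolute value is at most $2L\eta_0^\beta$. In the notation of Lemma \ref{lem:fits},
\[
D_j(\phi)~=~\sum_{t=0}^1(2t-1)\int_U\Big\{e_{t,Q_{t,j}(u)}(\phi(u))+\mathbf r_{Q_{t,j}(u)}(\phi(u))^\top\xi_{t,Q_{t,j}(u)}\Big\}\,du .
\]
We call the two terms in braces the bias and the noise. All points $\varphi_i(u)$, $i\leq J$, are within $2\eta_0\leq2h_j$ of $\varphi_0(u)$. By \eqref{eq:cubes}, they lie in the convex set $Q_{t,j}(u)^+$ on which Lemma \ref{lem:fits}(b) applies.

\medskip\noindent\underline{Part 2.} This part bounds $D_0(\varphi_0)$. Its bias is at most $Ch_0^\beta$. If $s=1$, Lemma \ref{lem:fits}(d) bounds the expected supremum of its noise by $C(nh_0^d)^{-1/2}\leq Ch_0^\beta$. If $s>1$, the noise depends on $A$ only through $A_0$, and its expected supremum is at most
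\[
C\sqrt{\frac{\log(2N(\eta_0))}{nh_0}}~\overset{(1)}{\leq}~C\sqrt{\frac{\eta_0^{-\kappa}}{nh_0}}~\overset{(2)}{\leq}~Ch_0^\beta .
\]
Here the first bound is Lemma \ref{lem:fits}(c), (1) holds by Assumption \ref{ass:menu}(c), and (2) by \eqref{eq:scales}. Since $h_0^\beta\leq C\eta_0^\beta\leq Cr_n(s)$, this proves the theorem when $J=0$.

\medskip\noindent\underline{Part 3.} This part bounds the increments when $J\geq1$, so that $\beta>1$. We have $\|\varphi_j(u)-\varphi_{j-1}(u)\|\leq3\eta_j$. By the gradient bounds in Lemma \ref{lem:fits}(b), the bias of the $j$th increment is at most $C\eta_jh_j^{\beta-1}$. Its noise is a sum of two terms of the form $\int a(u)^\top\xi_{t,Q_{t,j}(u)}du$ with $\|a(u)\|\leq C\eta_j/h_j$.

For $j<J$, these terms depend on $A$ only through $(A_0,A_{j-1},A_j)$, which takes at most $\exp(3K\eta_j^{-\kappa})$ values. By Lemma \ref{lem:fits}(c) and \eqref{eq:scales}, the expected supremum of the noise is at most
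\[
C\,\frac{\eta_j}{h_j}\sqrt{\frac{\eta_j^{-\kappa}}{nh_j}}~\leq~C\eta_jh_j^{\beta-1}.
\]
For $j=J$, Lemma \ref{lem:fits}(d) and $h_J\geq h_*$ give the bound $C(\eta_J/h_J)(nh_J^d)^{-1/2}\leq C\eta_Jh_J^{\beta-1}$.

\medskip\noindent\underline{Part 4.} By Parts 1--3, the expected supremum of the absolute value of \eqref{eq:telescope} is at most $C\sum_{j=0}^J\eta_jh_j^{\beta-1}$. By \eqref{eq:scales},
\[
\eta_jh_j^{\beta-1}~\asymp~\eta_0^\beta\,2^{-j\nu},\qquad \nu=1-\frac{\kappa(\beta-1)}{2\beta+1}.
\]
The term $j=0$ has order $n^{-\beta/(2\beta+1+\kappa)}$. By \eqref{eq:last}, the term $j=J$ has order $h_*^{s+\beta-1}$. These are the two terms of \eqref{eq:rate}. If $\nu\neq0$, the sum is geometric and is at most a constant times the larger of them. The case $\nu=0$ is the critical case, in which the sum has $J+1\leq C\log n$ terms of equal order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
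We verify the hypothesis of Lemma \ref{lem:twins} once for each term of \eqref{eq:rate}. In all populations below, $Z$ is uniform, $X$ is constant, $Y(0)$ is an independent fair coin, and $Y(1)\mid Z\sim\mathrm{Bernoulli}(1/2+\Delta(Z))$. Thus $\mu_1-\mu_0=\Delta$. Such a population belongs to $\mathcal P$ if $\|\Delta\|_{C^\beta}\leq1/4$.

Fix smooth functions $\psi,\chi:\mathbb R^{d-1}\to[0,1]$ with compact support in $(0,1)^{d-1}$, such that $\psi=1$ on the support of $\chi$ and $\bar\chi=\int\chi>0$. Fix a smooth $\upsilon:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and $\upsilon=1$ on $[-1/2,1/2]$. Let $1/\ell$ be an integer. For $k\in\{0,\dots,1/\ell-1\}^{d-1}$, set $\psi_k(u)=\psi(u/\ell-k)$ and $\chi_k(u)=\chi(u/\ell-k)$. Define
\[
g_\omega~=~\frac12+a\ell^s\sum_k\omega_k\psi_k,\qquad\omega_k\in\{-1,0,1\}.
\]
By \eqref{eq:scaling}, we can fix $a\in(0,1/4]$ so that $g_\omega\in\mathcal G_s(M)$ for all $\ell$ and $\omega$.

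\medskip\noindent\underline{Part 1.} This part gives the first term. Let $1/\ell=\lceil n^{1/(s(2\beta+1)+d-1)}\rceil$ and $h=\ell^s$, so that $nh^{2\beta+1}\ell^{d-1}\leq1$. Let $P$ have $\Delta=0$, and let $P'$ have $\Delta=\sum_k\Delta_k$, where
\[
\Delta_k(u,z_d)~=~c_0h^\beta\chi_k(u)\,\upsilon\Big(\frac{z_d-1/2}{ah}\Big).
\]
Since $h\leq\ell$, \eqref{eq:scaling} gives $P'\in\mathcal P$ for a small constant $c_0\leq1/4$. The function $\Delta_k$ vanishes outside the patch $H_k=\operatorname{supp}\chi_k\times(1/2-ah,1/2+ah)$. The patches are disjoint.

Construct a sample from $P$ and a sample from $P'$ as follows. They share all $Z_i$ and $Y_i(0)$, and they share $Y_i(1)$ for units outside the patches. Given the locations, and independently across $k$, couple the two versions of $(Y_i(1))_{i:Z_i\in H_k}$ maximally. Set $\omega_k=1$ if the two versions differ and $\omega_k=0$ otherwise. Let $A=g_\omega$.

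If $\omega_k=1$, then $g_\omega=1/2+ah$ on $\operatorname{supp}\chi_k$, so no unit in $H_k$ is treated. Hence the two samples yield the same observed data. Also,
\[
\Pr(\omega_k=1)~\overset{(1)}{\leq}~E\Big[\Big(2\sum_{i=1}^n\Delta_k(Z_i)^2\Big)^{1/2}\Big]~\overset{(2)}{\leq}~\big(4ac_0^2\,nh^{2\beta+1}\ell^{d-1}\big)^{1/2}~\leq~\frac12 .
\]
Here (1) holds by Pinsker's inequality and $\mathrm{KL}(\mathrm{Bernoulli}(1/2+x)\,\|\,\mathrm{Bernoulli}(1/2))\leq4x^2$, and (2) by Jensen's inequality and $\mathcal L(H_k)\leq2ah\ell^{d-1}$. Finally, $\tau_P(A)=0$, while
\[
\tau_{P'}(A)~=~c_0\bar\chi h^\beta\,\ell^{d-1}\sum_k(1-\omega_k).
\]
Lemma \ref{lem:twins} therefore applies with $\bar D=c_0\bar\chi h^\beta\asymp n^{-\beta/(2\beta+1+\kappa)}$.

\medskip\noindent\underline{Part 2.} This part gives the second term. Let $1/\ell=\lceil n^{1/(2\beta+d)}\rceil$. For a vector of signs $\theta=(\theta_k)$, let $P_\theta$ have
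\[
\Delta(u,z_d)~=~c_0\ell^\beta\sum_k\theta_k\chi_k(u)\,\frac{z_d-1/2}{\ell}\,\upsilon\Big(\frac{z_d-1/2}{\ell}\Big).
\]
By \eqref{eq:scaling}, $\|\Delta\|_{C^\beta}\leq1/4$ for small $c_0$. Changing one sign changes $\Delta$ by at most $2c_0\ell^\beta$ on a set of volume at most $2\ell^d$. The Kullback--Leibler divergence between the corresponding laws of the complete sample is thus at most $Cc_0^2n\ell^{2\beta+d}\leq Cc_0^2$. Choose $c_0$ so small that their total variation distance is at most $1/2$.

Draw $\theta$ uniformly and draw the complete sample $\mathbf W$ from $P_\theta^{\otimes n}$. Then draw $\theta'$ from the posterior law of $\theta$ given $\mathbf W$, conditionally independently of $\theta$. The pairs $(\theta,\mathbf W)$ and $(\theta',\mathbf W)$ have the same law. Since $\theta_k'$ is a randomized guess of $\theta_k$ based on $\mathbf W$, the total variation bound gives $\Pr(\theta_k'\neq\theta_k)\geq1/4$.

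Use the same sample in both scenarios, and let $A=g_\omega$ with $\omega_k=(\theta_k-\theta_k')/2$. On $\operatorname{supp}\chi_k$ we have $(g_\omega-1/2)/\ell=a\ell^{s-1}\omega_k\in[-1/2,1/2]$. Therefore
\[
\tau_{P_\theta}(A)-\tau_{P_{\theta'}}(A)~=~2c_0a\bar\chi\,\ell^{\beta+s-1}\,\ell^{d-1}\sum_k\mathbf 1\{\theta_k\neq\theta_k'\}.
\]
Lemma \ref{lem:twins} applies with $\bar D=2c_0a\bar\chi\ell^{\beta+s-1}\asymp n^{-(\beta+s-1)/(2\beta+d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) combines Theorems \ref{thm:upper} and \ref{thm:lower}. For part (b), the menu of all $K$-regular designs satisfies Assumption \ref{ass:menu} with $s=1$ and contains $\mathcal G_1(1)$ when $K$ is large. Both theorems apply, and $r_n(1)=n^{-\beta/(2\beta+d)}$.

For part (c), let $\hat\tau_{n,m}$ and $C_m$ be the estimator and constant of Theorem \ref{thm:upper} for $\mathcal A_m$. Put $q_m=2^mC_m\bar r_n(s_m)/\alpha$ and
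\[
CI_n~=~[-1,1]\ \cap\bigcap_{m:\,A\in\mathcal A_m}\big[\hat\tau_{n,m}(A)-q_m,\ \hat\tau_{n,m}(A)+q_m\big].
\]
By Markov's inequality, $\sup_{A\in\mathcal A_m}|\hat\tau_{n,m}(A)-\tau_P(A)|$ exceeds $q_m$ with probability at most $2^{-m}\alpha$. Outside the union of these events, the interval covers at every design simultaneously. Its length is at most $2q_m$ when $A\in\mathcal A_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forgery}]
Fix $s'\in(d-1,s)$. Let $I$ be the smallest nonnegative integer for which $\ell=2^{-I}$ and $h=\ell^s$ satisfy $nh^{2\beta+1}\ell^{d-1}\leq1$. Then $h^\beta\asymp n^{-\beta/(2\beta+1+\kappa)}$. This is $r_n(s)$, because $\kappa<1$ and
\[
(\beta+s-1)(2\beta+1+\kappa)-\beta(2\beta+d)~=~(s-1)\{2\beta+1-\kappa(\beta-1)\}~>~0 .
\]

\medskip\noindent\underline{Part 1.} This part constructs $\pi_n$. Fix a smooth $\psi:\mathbb R^{d-1}\to[0,1]$ with compact support in $(-1,1)^{d-1}$ and $\psi=1$ on $[-1/2,1/2]^{d-1}$. Let $\pi_n$ be the law of
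\[
g(u)~=~\frac12+ah\sum_{j=0}^I2^{(I-j)s'}\sum_{k\in\{0,\dots,2^j\}^{d-1}}\omega_{j,k}\,\psi(2^ju-k),
\]
where the $\omega_{j,k}$ are i.i.d.\ uniform on $[-1,1]$. At each level the supports have bounded overlap. By \eqref{eq:scaling}, level $j$ has $C^s$ norm at most $Ca2^{-(I-j)(s-s')}$, and these bounds are summable. Also $\|g-1/2\|_\infty\leq C\ell^{s-s'}\to0$. Fix $a\in(0,1]$ so small that $g\in\mathcal G_s(M)$ for large $n$. For $|\mathbf a|\geq1$,
\begin{equation}\label{eq:gderiv}
\|D^{\mathbf a}g\|_\infty~\leq~C_{\mathbf a}\sum_{j=0}^I2^{-(I-j)(s-s')}2^{j(|\mathbf a|-s)}~\leq~C_{\mathbf a}\ell^{1-|\mathbf a|}~\leq~C_{\mathbf a}h^{1-|\mathbf a|}.
\end{equation}

\medskip\noindent\underline{Part 2.} This part constructs $P_{n,g}$. Fix a smooth $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $S_g(u,z_d)=S((z_d-g(u))/h)$. By \eqref{eq:gderiv}, the chain rule, and \eqref{eq:scaling}, $\|S_g\|_{C^\beta}\leq Ch^{-\beta}$.

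Write $Y$ for the common potential outcome under $P$, and let
\[
\zeta~=~\frac{Y-E[Y\mid Z,X]}{\Var(Y\mid Z,X)} .
\]
Then $|\zeta|\leq1/v$. Conditionally on $(Z,X)$, we have $E\zeta=0$, $E[Y\zeta]=1$, and $E\zeta^2\leq1/v$. Let $\delta_n=c_0h^\beta$, and take $n$ so large that $\delta_n<v$.

Under $P_{n,g}$, let $(Z,X)$ keep its law. Given $(Z,X)$, let $Y(0)$ and $Y(1)$ be independent, and let $Y(t)$ have density $1+\delta_n(t-S_g(Z))\zeta$ with respect to the conditional law of $Y$ under $P$. The resulting regression functions are $\mu_0+\delta_n(t-S_g)$, where $\mu_0$ is that of $P$. They differ by $\delta_n$, and their $C^\beta$ norms are at most $\|\mu_0\|_{C^\beta}+Cc_0\leq L$ for small $c_0$. This proves (a).

\medskip\noindent\underline{Part 3.} This part constructs $\rho_n$. Let $m_g=\delta_n(T_g-S_g)$. This function takes values in $[0,\delta_n]$ and vanishes unless $0\leq z_d-g(u)\leq h$. Define
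\[
\Lambda_g~=~\prod_{i=1}^n\{1+m_g(Z_i)\zeta_i\}~>~0,\qquad \bar\Lambda~=~\int\Lambda_g\,d\pi_n(g).
\]
Let $\rho_n$ draw $g$ with density $\Lambda_g/\bar\Lambda$ with respect to $\pi_n$. Part 1 then gives (c). With respect to $\pi_n\otimes P^{\otimes n}$, the law $\mathbb P_n^{\rm man}$ has density $\Lambda_g/\bar\Lambda$ and the law $\mathbb P_n^{\rm exo}$ has density $\Lambda_g$. Since $E_P\bar\Lambda=1$,
\begin{equation}\label{eq:tv}
2\|\mathbb P_n^{\rm man}-\mathbb P_n^{\rm exo}\|_{\rm TV}~=~E_P|1-\bar\Lambda|~\leq~(E_P\bar\Lambda^2-1)^{1/2}.
\end{equation}
Let $g,g'$ be independent draws from $\pi_n$, and let $\Omega=\mathcal L\{u:|g(u)-g'(u)|\leq h\}$. The product $m_gm_{g'}$ is supported on a set of volume at most $h\Omega$. Hence
\begin{equation}\label{eq:second}
E_P\bar\Lambda^2~=~E_{g,g'}\big(1+E_P[m_gm_{g'}\zeta^2]\big)^n~\leq~Ee^{\lambda\Omega},\qquad \lambda=\frac{L}{v}\,n\delta_n^2h~\leq~\frac{Lc_0^2}{v}\,\ell^{-(d-1)}.
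\end{equation}

\medskip\noindent\underline{Part 4.} This part shows that $Ee^{\lambda\Omega}\to1$. Let $\mathcal C(u)$ be the event $\{|g(u)-g'(u)|\leq h\}$, and set $q(r)=\min\{1,a^{-1}(4\ell/r)^{s'}\}$. For $p\geq2$ and distinct $u_1,\dots,u_p\in U$, put $r=\min_{i<p}\|u_p-u_i\|_\infty\leq1$. We claim that
\begin{equation}\label{eq:lnd}
\Pr\Big(\bigcap_{i\leq p}\mathcal C(u_i)\Big)~\leq~q(r)\,\Pr\Big(\bigcap_{i<p}\mathcal C(u_i)\Big).
\end{equation}
If $r<2\ell$, then $q(r)=1$ and there is nothing to prove. Otherwise, choose $j\in\{1,\dots,I\}$ with $r/4<2^{-j}\leq r/2$, and $k$ with $\|2^ju_p-k\|_\infty\leq1/2$. The bump $\psi(2^j\cdot-k)$ equals one at $u_p$ and vanishes at $u_1,\dots,u_{p-1}$. Condition on $g'$ and on all coefficients of $g$ except $\omega_{j,k}$. This determines the first $p-1$ events. The value $g(u_p)$ is then uniform on an interval of half-length $ah(2^{-j}/\ell)^{s'}\geq ah(r/(4\ell))^{s'}$, which proves \eqref{eq:lnd}. The same argument with $j=0$ gives $\Pr(\mathcal C(u_1))\leq a^{-1}\ell^{s'}$.

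Because $s'>d-1$, we have $\int_{\mathbb R^{d-1}}q(\|u\|_\infty)du=C_1\ell^{d-1}$, where $C_1<\infty$ depends only on $(a,d,s')$. Bound $q(r)$ by $\sum_{i<p}q(\|u_p-u_i\|_\infty)$ and integrate over $u_p,\dots,u_1$ in turn. This gives
\[
E\Omega^p~\leq~a^{-1}\ell^{s'}\,(p-1)!\,(C_1\ell^{d-1})^{p-1},\qquad p\geq1 .
\]
Decrease $c_0$ so that $\lambda C_1\ell^{d-1}\leq1/2$. Summing the exponential series,
\[
Ee^{\lambda\Omega}-1~\leq~2a^{-1}\lambda\ell^{s'}~\leq~C\ell^{s'-(d-1)}~\to~0 .
\]
Together with \eqref{eq:tv} and \eqref{eq:second}, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Since $\mathcal F$ is compact and symmetric, $b_A$ is finite, convex, and nonnegative, and it bounds the absolute bias. Since each $G_A$ is nonsingular, the objective in \eqref{eq:program} tends to infinity as the weights do. The minimum is therefore attained.

\medskip\noindent\underline{Part 1.} This part proves the upper bound. Whatever design is drawn,
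\[
|\langle w_A,Y_A\rangle-\tau_\mu(A)|~\leq~\max_{A'\in\mathcal A}\big\{b_{A'}(w_{A'})+|\langle w_{A'},\varepsilon_{A'}\rangle|\big\}.
\]
The right side is convex in $\varepsilon$, so its mean at the optimal weights is at most $V$.

\medskip\noindent\underline{Part 2.} This part constructs a drawing rule. For $S\in\{-1,1\}$ and $y\in\mathbb R^{2n}$, let $f_{A,S}(w,y)=b_A(w_A)+S\langle w_A,y_A\rangle$. Fix $\lambda>0$ and define
\[
\Psi(w)~=~\frac1\lambda\,E\log\sum_{A,S}e^{\lambda f_{A,S}(w,G)} .
\]
This function is finite and convex, and it dominates the objective in \eqref{eq:program}. It thus has a minimizer $w$. Given $G$, draw $(A,S)$ with probabilities
\[
p_{A,S}(G)~=~\frac{e^{\lambda f_{A,S}(w,G)}}{\sum_{A',S'}e^{\lambda f_{A',S'}(w,G)}} .
\]
Every pair has positive probability. Let $x^A=E[SG_A\mid A]$. Since $p_{A,S}(-y)=p_{A,-S}(y)$ and $G$ is symmetric,
\begin{equation}\label{eq:condmean}
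E[G_A\mid A,S]~=~Sx^A .
\end{equation}
The entropy of $p(G)$ is at most $\log(2|\mathcal A|)$. Hence $\sum p_{A,S}f_{A,S}\geq\max f_{A,S}-\log(2|\mathcal A|)/\lambda$, and taking expectations gives
\begin{equation}\label{eq:value}
E\big[b_A(w_A)+\langle w_A,x^A\rangle\big]~\geq~V-\log(2|\mathcal A|)/\lambda .
\end{equation}

\medskip\noindent\underline{Part 3.} This part uses the optimality of $w$. Perturb the single block $w_A$ in a direction $y\in\mathbb R^n$. By dominated convergence, the one-sided derivative of $\Psi$ is
\[
\Pr(A)\,\big\{b_A'(w_A;y)+\langle y,x^A\rangle\big\},
\]
where $b_A'(w_A;y)$ is the directional derivative of $b_A$. This is nonnegative for every $y$, so $-x^A$ is a subgradient of $b_A$ at $w_A$. The function $b_A$ is a maximum of affine functions whose coefficients range over a compact convex set. Its subgradients are therefore exactly the vectors $-m(\mu)_A$ for which $\mu$ attains the maximum. Hence there is $\mu^A\in\mathcal F$ with
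\begin{equation}\label{eq:foc}
m(\mu^A)_A=x^A\qquad\text{and}\qquad\tau_{\mu^A}(A)=b_A(w_A)+\langle w_A,x^A\rangle .
\end{equation}

\medskip\noindent\underline{Part 4.} This part compares two scenarios. We use the following inequality of \citet[Theorem 1.1]{harge:2004}. If $\xi$ is a standard Gaussian vector and the law of $\tilde\xi$ has a log-concave density with respect to that of $\xi$, then $\tilde\xi-E\tilde\xi\preceq\xi$. The function $p_{A,S}$ is log-concave, because its logarithm is an affine function minus a convex one. Write $G$ as a linear image of $\xi$. It follows that, for each value of $(A,S)$, the conditional law $\nu_{A,S}$ of $G-E[G\mid A,S]$ is dominated by $G$ in convex order.

In the first scenario, $\mu=0$, $\varepsilon=G$, and $A$ is drawn as in Part 2. In the second, $(A,S)$ is first drawn from its marginal law. The design is then fixed at $A$, the regression function is $S\mu^A$, and the error has law $\nu_{A,S}$. The second scenario is a mixture of cases allowed by Assumption \ref{ass:convex}. Realize both on the probability space of Part 2. By \eqref{eq:condmean} and \eqref{eq:foc}, the outcomes observed in the second scenario are
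\[
S\,m(\mu^A)_A+G_A-E[G_A\mid A,S]~=~G_A,
\]
exactly as in the first. The targets are $0$ and $S\tau_{\mu^A}(A)$. For any estimator, the sum of the two risks is thus at least $E|\tau_{\mu^A}(A)|$. By \eqref{eq:value} and \eqref{eq:foc}, $2R\geq V-\log(2|\mathcal A|)/\lambda$. Let $\lambda\to\infty$.
\end{proof}

\subsection{Auxiliary results}

Call a map $u\mapsto Q(u)$ into the cubes of side $h$ \emph{admissible} if it is constant on cells of side $h$ and, for some $K$-regular design, $\|z-\varphi(u)\|\leq K_1h$ for all $u\in U$ and $z\in Q(u)$.

\begin{lemma}\label{lem:cubes}
Let $h$ be dyadic with $K_1h\leq1$.
\begin{enumerate}[{\rm(a)}]
\item For every $K$-regular $A_0$ and $t\in\{0,1\}$, there is an admissible map that satisfies \eqref{eq:cubes} with $h_j=h$.
\item Every admissible map has $\mathcal L\{u:Q(u)=Q\}\leq Ch^{d-1}$ for each cube $Q$.
\item There are at most $\exp(Ch^{-(d-1)})$ admissible maps.
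\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $u_0$ be the center of a cell. Apply Assumption \ref{ass:menu}(b) at $u_0$ with $r=K(2+\sqrt d)h\leq1$. This gives a ball of radius $(2+\sqrt d)h$ inside $\{T_0=t\}\cap B(\varphi_0(u_0),r)$. The ball does not meet $\mathcal B_0$. Assign to the cell the cube that contains the center of this ball. All its points are within $\sqrt d\,h$ of the center, so they lie in the ball and are at distance at least $2h$ from $\mathcal B_0$. They are within $r+K\sqrt d\,h=K_1h$ of $\varphi_0(u)$ for every $u$ in the cell.

For (b), fix $z\in Q$. The set in question is contained in $\{u:\|\varphi(u)-z\|\leq K_1h\}$, so Assumption \ref{ass:menu}(a) applies.

For (c), order the $h^{-(d-1)}$ cells so that consecutive cells are adjacent. There are $h^{-d}$ choices for the first cube. Cubes assigned to adjacent cells are within $2K_1h$ of each other, so there are at most $C$ choices for each later cube.
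\end{proof}

For the next lemma, let $\mathbf r$ be the vector of monomials of degree strictly less than $\beta$, and let $\Gamma_0=\int_{[-1/2,1/2]^d}\mathbf r\mathbf r^\top$, which is positive definite. For a cube $Q$ with side $h$ and center $z_Q$, define
\[
\mathbf r_Q(z)=\mathbf r\Big(\frac{z-z_Q}{h}\Big),\qquad \Gamma_Q=\sum_{i:Z_i\in Q}\mathbf r_Q(Z_i)\mathbf r_Q(Z_i)^\top ,
\]
and $Q^+=\{z\in[0,1]^d:\|z-z_Q\|\leq(K_1+2)h\}$. When $\Gamma_Q$ is invertible, write
\[
\hat\mu_{t,Q}~=~\mu_t+e_{t,Q}+\mathbf r_Q^\top\xi_{t,Q},\qquad \xi_{t,Q}=\Gamma_Q^{-1}\sum_{i:Z_i\in Q}\mathbf r_Q(Z_i)\{Y_i(t)-\mu_t(Z_i)\}.
\]
The function $e_{t,Q}$ depends on the sample only through $\mathbf Z=(Z_1,\dots,Z_n)$. These objects are defined from the potential outcomes, and so do not depend on the design.

\begin{lemma}\label{lem:fits}
Let Assumption \ref{ass:pop} hold and fix $\gamma>d$. Let $\mathcal E_n$ be the event that, for every dyadic $h\in[n^{-1/\gamma},1/K_1]$ and every cube $Q$ of side $h$, the cube contains at most $2Lnh^d$ units and $\Gamma_Q-nh^d\Gamma_0/(2L)$ is positive semidefinite. Then:
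\begin{enumerate}[{\rm(a)}]
\item $\Pr(\mathcal E_n^c)\leq C/n$.
\end{enumerate}
On $\mathcal E_n$, the following hold for each such $h$ and each $t$.
\begin{enumerate}[{\rm(a)}]
\setcounter{enumi}{1}
\item On $Q^+$, we have $\|\mathbf r_Q\|\leq C$, $\|\nabla\mathbf r_Q\|\leq C/h$, and $|e_{t,Q}|\leq Ch^\beta$. If $\beta>1$, also $\|\nabla e_{t,Q}\|\leq Ch^{\beta-1}$.
\item For any nonrandom collection of $H$ pairs $(Q(\cdot),a(\cdot))$, with $Q(\cdot)$ admissible and $\|a(u)\|\leq\lambda$,
\[
E\Big[\max\Big|\int_Ua(u)^\top\xi_{t,Q(u)}\,du\Big|\ \Big|\ \mathbf Z\Big]~\leq~C\lambda\sqrt{\frac{\log(2H)}{nh}} .
\]
\item If the maximum in {\rm(c)} is replaced by the supremum over all such pairs, the conditional expectation is at most $C\lambda(nh^d)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $E\Gamma_Q-nh^d\Gamma_0/L$ is positive semidefinite, and the expected number of units in $Q$ is at most $Lnh^d$. Each entry of $\Gamma_Q$, including that number, is a sum of independent variables bounded by one with total variance at most $Lnh^d$. By Bernstein's inequality, the conditions fail for a given cube with probability at most $C\exp(-nh^d/C)$. There are at most $2n$ cubes over all scales, and $nh^d\geq n^{1-d/\gamma}$. A union bound gives (a).

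For (b), the bounds on $\mathbf r_Q$ are immediate. Let $\Pi$ be the Taylor polynomial of $\mu_t$ at $z_Q$, of the same degree as the fit. On $Q^+$, $|\mu_t-\Pi|\leq Ch^\beta$, and $\|\nabla(\mu_t-\Pi)\|\leq Ch^{\beta-1}$ if $\beta>1$. Least squares reproduces $\Pi$, so
\[
e_{t,Q}~=~\Pi-\mu_t+\mathbf r_Q^\top\,\Gamma_Q^{-1}\sum_{i:Z_i\in Q}\mathbf r_Q(Z_i)(\mu_t-\Pi)(Z_i).
\]
On $\mathcal E_n$, the vector multiplying $\mathbf r_Q^\top$ has norm at most $Ch^\beta$. This proves (b).

For (c), let $l_Q=\mathcal L\{u:Q(u)=Q\}$ and $a_Q=\int_{\{u:Q(u)=Q\}}a(u)du$, so that $\|a_Q\|\leq\lambda l_Q$. The integral equals $\sum_ic_i\{Y_i(t)-\mu_t(Z_i)\}$, with $c_i=a_Q^\top\Gamma_Q^{-1}\mathbf r_Q(Z_i)$ for $Z_i\in Q$. We have
\[
\sum_ic_i^2~=~\sum_Qa_Q^\top\Gamma_Q^{-1}a_Q~\overset{(1)}{\leq}~\frac{C\lambda^2}{nh^d}\sum_Ql_Q^2~\overset{(2)}{\leq}~\frac{C\lambda^2}{nh},
\]
where (1) holds on $\mathcal E_n$, and (2) by Lemma \ref{lem:cubes}(b) and $\sum_Ql_Q=1$. Given $\mathbf Z$, the residuals are independent, centered, and bounded by one. By Hoeffding's lemma, each integral is sub-Gaussian with variance proxy $C\lambda^2/(nh)$. The maximal inequality for sub-Gaussian variables gives (c).

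For (d), the absolute value of the integral is at most $\lambda\int_U\|\xi_{t,Q(u)}\|_1du$. This equals the maximum of $\lambda\int_U\varsigma(u)^\top\xi_{t,Q(u)}du$ over sign vectors $\varsigma(u)$ that are constant on cells. By Lemma \ref{lem:cubes}(c), there are at most $\exp(Ch^{-(d-1)})$ pairs $(Q(\cdot),\varsigma(\cdot))$. Apply (c).
\end{proof}

\begin{lemma}\label{lem:twins}
Let $\{P_\theta\}$ be a finite family in $\mathcal P$. Suppose that indices $\theta,\theta'$, complete samples $\mathbf W,\mathbf W'$, and a design $A$ taking finitely many values in $\mathcal A$ are defined on one probability space, and that:
\begin{enumerate}[{\rm(i)}]
\item $\mathbf W\mid\theta\sim P_\theta^{\otimes n}$ and $\mathbf W'\mid\theta'\sim P_{\theta'}^{\otimes n}$;
\item $(A,\mathbf W)$ and $(A,\mathbf W')$ yield the same observed data $\mathcal O$;
\item $D=|\tau_{P_\theta}(A)-\tau_{P_{\theta'}}(A)|$ satisfies $D\leq\bar D$ and $ED\geq\bar D/4$ for a constant $\bar D$.
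\end{enumerate}
Then $R_n(\mathcal A)\geq\bar D/8$. Moreover, any interval with coverage at least $0.9$ for all populations and drawing rules has worst-case expected length at least $\bar D/20$.
\end{lemma}

\begin{proof}
For each value of $\theta$, the conditional law of $A$ given $(\theta,\mathbf W)$ is a drawing rule. The same holds for $(\theta',\mathbf W')$. Thus, for any estimator, both $E|\hat\tau(\mathcal O)-\tau_{P_\theta}(A)|$ and $E|\hat\tau(\mathcal O)-\tau_{P_{\theta'}}(A)|$ are bounded by its worst-case risk. Their sum is at least $ED\geq\bar D/4$.

For the same reason, the interval contains both targets on an event of probability at least $0.8$. Its length is at least $D$ on that event, so its expected length is at least $ED-0.2\bar D\geq\bar D/20$.
\end{proof}

\end{document}
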